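\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,times}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathcal{P}}

\title{Optimally Sized Matrix Exponential Layers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
\noindent An M-layer applies an affine readout to the exponential of a matrix
that depends affinely on the input. Such layers are known to express all
polynomials. We determine, up to an absolute constant, the matrix size this
requires. For $d\ge2$ inputs, $h$ outputs and degree $k$, it is
\[
\Theta\Bigl(\sqrt{\tbinom{d+k}{k}\,\min(1,h/d)}\Bigr),
\]
uniformly in all three parameters. Strictly upper triangular matrices attain
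this size. The lower bound holds for almost every polynomial map, even if the
map only has to be a uniform limit of layers with arbitrary, unbounded
weights. We also settle the case of one input, obtain approximation rates for
smooth functions, and characterize the size needed for an individual
polynomial up to polynomial equivalence.
\end{abstract}

\section{Introduction}

Universal approximation theorems guarantee that a sufficiently large model can
represent a given target. To compare architectures, one also needs to know how
large the model has to be, and whether it makes full use of its parameters.

Fischbacher et al.\ \cite{F} introduced the M-layer, a model in which one
matrix exponential supplies all the nonlinearity. Their main theorem states
that an M-layer can compute any polynomial. The proof spends a diagonal block
on each monomial. A dense polynomial of degree $k$ in $d$ variables has
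$D=\binom{d+k}{k}$ monomials, so it receives a matrix with on the order of
$kD$ rows. The authors ask for the smallest matrix that represents a
polynomial.

We show that $O(\sqrt{D/d})$ rows suffice when $d\ge2$. The layer then has
$O(D)$ weights, a constant number per coefficient. We also show that almost no
polynomial can be approached by layers that are smaller by more than a
constant factor. This does not follow from counting parameters alone, since
M-layers can oscillate, and an oscillating family can be dense in a set of much
larger dimension than its own. Both bounds extend to any number of outputs.

\section{Related Work}

We know of no improvement on the construction of \cite{F} for M-layers. Gai
and Zhang \cite{GZ} study the matrix exponential as an activation in a
different model, a three-layer network.

The closest results concern other ways of computing polynomials. Savings of a
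square root go back to Paterson and Stockmeyer \cite{PS}. Lovett \cite{L}
computes every polynomial with $\sqrt D\,(dk)^{O(1)}$ multiplications by
splitting each monomial into two halves. Boralevi et al.\ \cite{B} construct
determinantal representations of size $O(k^{d/2})$, with a constant depending
on $d$. For fixed $k$, the representations of Quarez \cite{Q} have size of
order $d^{\lfloor k/2\rfloor}$. We also split monomials in two, and our chains
are a variant of the spaces ``connected to $1$'' used in \cite{B}. In contrast
with these results, our bound is within an absolute constant of the optimum for
all $d$ and $k$. For fixed $k$ and one output it has order $d^{(k-1)/2}$. One
ingredient is a weak form of a theorem of Hochster and Laksov \cite{HL} on
generic forms, for which we include a proof.

Yarotsky \cite{Y} uses algebraic constraints to show that certain fixed-size
formulas with sines and exponentials are not universal. Our lower bound is a
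quantitative statement of this kind. It produces differential equations by a
dimension count, as is customary for D-finite functions \cite{Li}, and then
takes limits of the equations.

Traces of matrix powers are known to be polynomially equivalent to algebraic
branching programs (see \cite{FS,GIP}). We extend this equivalence to
M-layers. Our lower bounds for smooth functions use the standard arguments of
DeVore, Howard and Micchelli \cite{DHM} and of Warren \cite{W}.

\section{Architecture}

We first fix notation for the model, and then illustrate how a small matrix can
hold many feature crosses.

\subsection{M-Layer Definition}

An \emph{M-layer of size $n$} with $d$ inputs and $h$ outputs computes
\[
g_m(x)=V_m+\tr\bigl(S_m\exp M(x)\bigr),\qquad
M(x)=B+\sum_{i=1}^d x_iT_i,\qquad 1\le m\le h,
\]
where $V_m\in\R$ and $B,T_i,S_m$ are real $n\times n$ matrices. This is the
model of \cite{F}, with its linear feature embedding absorbed into the $T_i$.
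It has
\[
P=(d+h+1)n^2+h
\]
weights. The layer is \emph{strictly triangular} if $M(x)$ is strictly upper
triangular. A \emph{limit} of layers always means a uniform limit on
$[0,1]^d$.

We write $\PP_k$ for the real polynomials of degree at most $k$ in
$x_1,\dots,x_d$. The subspace $\PP_k[a,b]$ consists of those that involve only
$x_a,\dots,x_b$; it is the space of constants if $a>b$. We put
$D(i,j)=\binom{i+j}{j}$ and $D=D(d,k)=\dim\PP_k$.

\subsection{Sharing Rows Between Feature Crosses}

Every quadratic form in four variables can be written as
$p=\sum_{i=1}^4x_i\ell_i$ with linear forms $\ell_i$. Take
\[
X=\begin{pmatrix}x_1&x_2\\x_3&x_4\end{pmatrix},\qquad
L=\begin{pmatrix}\ell_1&\ell_3\\\ell_2&\ell_4\end{pmatrix},\qquad
M=\begin{pmatrix}0&X&0\\0&0&2L\\0&0&0\end{pmatrix}.
\]
The upper right block of $\exp M$ is $XL$, and its trace is $p$. In $d$
variables the same arrangement has size $3\lceil\sqrt d\,\rceil$.

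Two savings are visible here. Each $\ell_i$ stores $d$ coefficients in one
matrix entry, and each row serves many of the products $x_i\ell_i$. In higher
degree, the difficulty is to keep both savings while producing the average
monomial only a bounded number of times.

\section{Results}

This section states the results. All proofs are in the Appendix.

\subsection{Expressing Polynomials}

\begin{theorem}[Optimal size for polynomials]\label{main}
There is an absolute constant $C$ such that the following holds for all
$d,k,h\ge1$. Let $\sigma=\sqrt{D\min(1,h/d)}$.
\begin{enumerate}
\item[(a)] If $d\ge2$, every $p\in\PP_k^h$ is computed exactly by a strictly
triangular M-layer of size at most $C\sigma$. Moreover, one strictly
triangular matrix $M(x)$ of size at most $C\sqrt D$ serves for all $p$, with a
readout that is linear in $p$.
\item[(b)] If $n<\sigma/\sqrt6$, the elements of $\PP_k^h$ that are limits of
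M-layers of size $n$ lie in a proper algebraic subset of $\PP_k^h$.
\item[(c)] If $d=1$, the least size that computes a given $p$ of degree exactly
$k$ is $k+1$. Every $p\in\PP_k^h$ is nevertheless a limit of M-layers of size
$2\lceil\sigma\rceil=2\lceil\sqrt{k+1}\,\rceil$.
\end{enumerate}
\end{theorem}

Thus the worst-case size and the generic size are both $\Theta(\sigma)$ for
exact computation when $d\ge2$, and for computation in the limit when $d\ge1$.

\subsection{Approximating Smooth Functions}

Theorem~\ref{main} turns the density statement of \cite{F} into a rate.

\begin{corollary}\label{rates}
Fix integers $d,s\ge1$, and let $\mathcal B$ be the unit ball of
$C^s([0,1]^d)$. The following bounds on the uniform error hold for $n\ge2$,
with constants depending only on $d$ and $s$.
\begin{enumerate}
\item[(a)] Every $f\in\mathcal B$ is within $O(n^{-2s/d})$ of an M-layer of
size $n$ whose matrix is independent of $f$ and whose readout is a continuous
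linear function of $f$.
\item[(b)] Every continuous rule assigning weights of size-$n$ layers to the
elements of $\mathcal B$ has worst-case error $\Omega(n^{-2s/d})$.
\item[(c)] Some $f\in\mathcal B$ has distance $\Omega((n^2\log n)^{-s/d})$ from
all size-$n$ layers with nilpotent $M(x)$.
\end{enumerate}
\end{corollary}

\subsection{Expressing a Given Polynomial}

An \emph{algebraic branching program} is a directed acyclic graph with a
source, a sink, and edge labels in $\PP_1$. It computes the \emph{path sum}
from source to sink, that is, the sum over all paths of the product of their
labels. For a polynomial $p$, let $a(p)$ be the least number of vertices of
such a program, and let $n(p)$ be the least size of an M-layer computing $p$.

\begin{theorem}[Individual polynomials]\label{abp}
For every nonconstant polynomial $p$, we have $n(p)\le a(p)^2$ and
$a(p)\le n(p)^5+2$. The first bound is attained by a strictly triangular layer.
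\end{theorem}

\section{Conclusion}

We have found the matrix size that an M-layer needs for polynomial maps, up to
an absolute constant. With at least two inputs, neither non-nilpotent matrices
nor diverging weights save more than a constant factor on a generic target. For
the exact computation of an individual polynomial, non-nilpotent matrices give
at most a polynomial saving.

We have not optimized the constants. We also leave open whether the exponent in
Corollary~\ref{rates} can be improved by combining non-nilpotent matrices with
a discontinuous choice of weights.

\appendix
\section{Appendix}

Except in Section~\ref{sec:rates} and in limits of a single variable, implied
constants are absolute. We use the standard facts that semialgebraic dimension
does not increase under semialgebraic maps or closure, and that it is at most
the dimension of an image plus the largest dimension of a fibre.

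\subsection{Expressibility Theorem}

\subsubsection{Chains}

A \emph{chain} is a list of polynomials $u_1=1,u_2,\dots,u_c$ with
$u_j\in\sum_{i<j}\PP_1u_i$ for $j>1$. It \emph{reaches} a space $E$ of
polynomials if $E\subseteq\sum_i\PP_1u_i$. The \emph{cost} $c(E)$ is the least
length of a chain reaching $E$. We write $FE$ for the span of all products of
an element of $F$ with an element of $E$.

\begin{lemma}\label{glue}
Suppose that $\PP_k\subseteq\sum_rF_rE_r$, where $\dim F_r\le b$ for an integer
$b$. Then every $p\in\PP_k^h$ is computed by a strictly triangular layer of
size
\[
b+\sum_r\bigl(c(F_r)+c(E_r)\bigr)+z,
\]
where we may take either $z=hb$ or $z=\sum_r\dim E_r$. With the second choice,
$M(x)$ is independent of $p$ and the readout is linear in $p$.
\end{lemma}

\begin{proof}
A chain with $u_j=\sum_{i<j}\ell_{ij}u_i$ defines a graph with edges $i\to j$
labelled $\ell_{ij}$. The path sum from its root $1$ to $j$ is $u_j$. For each
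$r$, take this graph for $E_r$, and the graph for $F_r$ with all edges
reversed. Join the root of the latter to the root of the former by an edge
labelled $1$.

Let $f_{r1},\dots,f_{rb}$ span $F_r$. Add sources $s_1,\dots,s_b$, shared by
all $r$. Since the chain reaches $F_r$, we can attach $s_a$ to its graph so
that the path sum from $s_a$ to the root is $f_{ra}$. Likewise, given any
$e_r\in E_r$, we can attach one new sink so that the path sum from $s_a$ to it
is $\sum_rf_{ra}e_r$.

Every $q\in\PP_k$ has the form $\sum_a\sum_rf_{ra}e_{ra}$ with
$e_{ra}\in E_r$. With $b$ sinks, it is therefore a sum of $b$ path sums.
Alternatively, with one sink for each basis element of each $E_r$, the span of
the path sums contains all of $\PP_k$. Order the vertices topologically and let
$A(x)$ be the labelled adjacency matrix. In both cases, each of $h$ prescribed
polynomials $q$ is a linear function of $(I-A)^{-1}$.

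Split $A=A_0+A_1(x)$ into its constant and linear parts, and put
$M=(I-A_0)^{-1}A_1(x)$. This matrix is strictly upper triangular, and
$(I-A)^{-1}=(I-M)^{-1}(I-A_0)^{-1}$. Hence $q=\sum_j\tr(SM^j)$ for a constant
matrix $S$, and the $j$-th term is homogeneous of degree $j$. For a target with
homogeneous parts $p^{(j)}$, choose $q=\sum_jj!\,p^{(j)}$. Then
$\tr(S\exp M)=\sum_jp^{(j)}$.
\end{proof}

The next lemma is the source of the saving in $d$.

\begin{lemma}\label{cheap}
Let $E$ be the space of polynomials of degree at most $j$ in $m\ge0$ of the
variables. A chain containing $u$ can be made to reach $uE$ by appending at
most $6\dim E/(m+1)$ terms.
\end{lemma}

\begin{proof}
Nothing needs to be appended if $m=0$ or $j\le1$. Otherwise, let $H_\ell$ be
the space of forms of degree $\ell$ in the $m$ variables. We claim that for
$\ell\ge2$ there is a list $W_{\ell-1}$ of
$t=\lfloor m+\dim H_\ell/m\rfloor$ forms $w_1,\dots,w_t\in H_{\ell-1}$ with
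$\sum_aH_1w_a=H_\ell$ (compare \cite{HL}).

Every functional on $H_\ell$ is of the form $v\mapsto v(\partial)G$ with
$G\in H_\ell$. So if a list fails, some $G\neq0$ satisfies
$w_a(\partial)\partial_iG=0$ for all $a$ and $i$. Suppose the first derivatives
of $G$ span a space of dimension $r\ge1$. Then these are $rt$ independent
linear conditions on the list. Such a $G$ is a form in $r$ linear forms. Up to
scaling, it therefore ranges over a semialgebraic set of dimension less than
\[
r(m-r)+\tbinom{r+\ell-1}{\ell}\le r\bigl(m-1+\dim H_\ell/m\bigr)\le rt .
\]
Here we used that $\binom{r+\ell-1}{\ell}/r$ increases with $r$. The failing
lists thus have positive codimension, which proves the claim.

Since $\dim H_\ell\ge m^2/2$, we have $t\le3\dim H_\ell/m$. Appending
$uW_1,\dots,uW_{j-1}$ gives a chain that reaches $uE$. The number of new terms
is at most $3\dim E/m\le6\dim E/(m+1)$.
\end{proof}

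\subsubsection{A balanced cover of the monomials}

\begin{proposition}\label{cover}
Let $d\ge2$, $k\ge3$ and $w\ge5\sqrt D/d$. There are pairs of spaces
$(F_r,E_r)$ with $\PP_k\subseteq\sum_rF_rE_r$ and $\dim F_r\le3w$, such that
\[
\sum_r\dim E_r=O\Bigl(w+\frac Dw\Bigr),\qquad
\sum_r\bigl(c(F_r)+c(E_r)\bigr)=O\Bigl(w+dk+\frac D{dw}\Bigr).
\]
\end{proposition}

\begin{proof}
We read a monomial one variable at a time, and cut it when the number of
possible initial parts exceeds $w$. To count the pieces, we use that $D(i,j)$
is the number of lattice paths with $i$ east steps and $j$ north steps. In
particular, $D(i,j)D(i',j')\le D(i+i',j+j')$.

\medskip\noindent\emph{Step 1: keeping the cut away from the ends.}
Put $q=\lfloor d/5\rfloor$ and $\kappa=\lfloor k/4\rfloor$. We claim that
$D(q,\kappa)\le w$. For $\kappa=0$, this follows from $D\ge d^2/2$. For
$\kappa\ge1$, we have $D(q,\kappa)\ge q+1>d/5$ and $D(q,\kappa)^4\le D$, so
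$D(q,\kappa)\le\sqrt D/D(q,\kappa)\le w$.

Fix five disjoint groups of $q$ variables. Since $4(\kappa+1)>k$, each monomial
in $\PP_k$ has degree at most $\kappa$ in at least two groups. We treat the ten
pairs of groups separately. After renaming variables, it suffices to cover the
monomials $x^\alpha\in\PP_k$ that have degree at most $\kappa$ in the first $q$
variables and degree at most $\kappa$ in the last $q$. For $0\le i\le d$,
define
\[
t_i=\max\{j\le k: D(i,j)\le w\},\qquad j_i=\alpha_1+\dots+\alpha_i .
\]
The sequence $t_i$ is nonincreasing, and $j_q\le\kappa\le t_q$.

The monomials with $j_{d-q}\le t_{d-q}$ are covered by the single pair
\[
\bigl(\PP_{t_{d-q}}[1,d-q],\ \PP_\kappa[d-q+1,d]\bigr).
\]
Both spaces have dimension at most $w$, and cost $O(w)$ by Lemma~\ref{cheap}.

Call $i$ \emph{active} if $q<i\le d-q$ and $t_i<k$. An active index satisfies
\begin{equation}\label{active}
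i>d/5,\qquad d-i+1>d/5,\qquad D(i,t_i+1)>w.
\end{equation}
Every remaining monomial has an active index $i$ with
\begin{equation}\label{cross}
j_{i-1}\le t_{i-1},\qquad j_i>t_i .
\end{equation}

\medskip\noindent\emph{Step 2: the case $k\le d$.}
In this step, paths run from $(0,0)$ to $(d+1,k)$. There are
$D(d+1,k)\le2D$ of them.

Call $(i,j)$ a \emph{corner} if $i$ is active and $t_i<j\le t_{i-1}$. There are
at most $k$ corners. By \eqref{active}, the fraction of the paths through a
corner that leave it eastwards is
\[
\frac{d+1-i}{d+1-i+k-j}\ge\frac16 .
\]
These paths meet no later corner, because their later points $(i',j')$ satisfy
$j'>t_i\ge t_{i'-1}$. Each path has at most one last corner, so
\begin{equation}\label{corners}
\sum_{\text{corners }(i,j)}D(i,j)\,D(d+1-i,k-j)\le12D .
\end{equation}

For each corner, take $F=\PP_j[1,i-1]$ and $E=\PP_{k-j}[i,d]$. These pairs
cover the monomials in \eqref{cross} with $j_{i-1}>t_i$. We have
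$\dim F\le w<D(i,j)$, so \eqref{corners} gives $w\sum\dim E\le12D$.

The other monomials in \eqref{cross} satisfy $j_{i-1}\le t_i<j_i$. They lie in
the product $x_i\PP_{t_i}[1,i]\cdot\PP_{k-t_i-1}[i,d]$. For each $j$, the
active indices with $t_i=j$ form an interval on which $D(i,j)\le w$. Divide
this interval, from left to right, into blocks $Y$ such that
$\sum_{i\in Y}D(i,j)$ is at most $2w$, and is at least $w$ except possibly for
the last block. For a block with least element $a$, take
\[
F=\sum_{i\in Y}x_i\PP_j[1,i],\qquad E=\PP_{k-j-1}[a,d].
\]
These pairs complete the cover, and $\dim F\le2w$.

If $Y$ is preceded by a block $Y'$ of the same interval, then
\[
w\dim E\le\sum_{i\in Y'}D(i,j)\,D(d+1-i,k-j-1).
\]
The right side counts the paths that use a step $(i,t_i)\to(i,t_i+1)$ with
$i\in Y'$. A path uses at most one step of this form over all $i$, since $t_i$
is nonincreasing. These blocks thus contribute at most $2D$ to $w\sum\dim E$.

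If $Y$ is the first block of its interval, then $w<D(a,j+1)$, so $w\dim E$ is
at most the number of paths through $(a,j+1)$. These points are distinct, and
each is a corner unless $a=q+1$. The first blocks thus contribute at most
$12D+2D$. Altogether, $\sum\dim E=O(D/w)$.

For the costs, we use Lemma~\ref{cheap} and \eqref{active}. A corner has
$c(F)\le1+30w/d$, and a block has $c(F)\le1+|Y|(1+30w/d)$. Every pair has
$c(E)\le1+30\dim E/d$. There are at most $2d$ pairs and the blocks are
disjoint, so the total cost is $O(d+w+D/(dw))$.

\medskip\noindent\emph{Step 3: the case $k>d$.}
Put $\delta=\lceil k/d\rceil\ge2$ and $K=k+\delta$. Paths now run from $(0,0)$
to $(d,K)$. Their number is
\[
D(d,K)\le(1+\delta/k)^dD\le e^2D,
\]
and $\pi(i,j)=D(i,j)D(d-i,K-j)$ of them pass through $(i,j)$.

We use one pair for each active $i$ and each multiple $a$ of $\delta$ such that
$[a,a+\delta)$ meets $[t_i,t_{i-1}]$. This gives at most $d+k/\delta\le2d$
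pairs. Put
\[
a'=\min(a+\delta-1,t_{i-1}),\qquad \ell=\lceil w/D(i-1,a')\rceil .
\]
Let $F$ be spanned by the monomials $\mu x_i^v$ with
\[
\mu\in\PP_{a'}[1,i-1],\qquad v\le k,\qquad v<\ell+\max(t_i-\deg\mu,0).
\]
Let $E$ be spanned by the monomials of $\PP_{k-a}[i,d]$ in which the exponent
of $x_i$ is divisible by $\ell$.

To see that these pairs cover \eqref{cross}, put $j=\max(j_{i-1},t_i)$ and
choose $a$ with $a\le j<a+\delta$. Then $j\le a'$ and $j-j_{i-1}\le\alpha_i$.
Write $\alpha_i=v+u\ell$ with $u\ge0$ and $0\le v-(j-j_{i-1})<\ell$. The factor
$x_1^{\alpha_1}\cdots x_{i-1}^{\alpha_{i-1}}x_i^v$ lies in $F$. Its degree is
at least $j\ge a$, so its cofactor in $x^\alpha$ lies in $E$.

Since $D(i-1,a')\le w$, we have
$\dim F\le\ell D(i-1,a')+D(i,t_i)\le3w$. Moreover, $F$ is a direct sum of
spaces $x_i^v\PP_{j(v)}[1,i-1]$ with $v\le k$, and $E$ has the same form with
$[i+1,d]$ in place of $[1,i-1]$. Starting from the chain $1,x_i,\dots,x_i^k$,
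Lemma~\ref{cheap} and \eqref{active} give
\[
c(F)\le k+1+90w/d,\qquad c(E)\le k+1+30\dim E/d .
\]
It only remains to show that $w\sum\dim E=O(D)$.

To each monomial of $E$ that is divisible by $x_i$, assign its quotients by
$1,x_i,\dots,x_i^{\ell-1}$. These sets are disjoint, so
\[
\dim E\le D(d-i,k-a)+D(d-i+1,k-a)/\ell .
\]
We have $w<D(i,a+\delta)$ by \eqref{active}, and $w/\ell\le D(i-1,a+\delta)$.
Therefore
\[
w\dim E\le\pi(i,a+\delta)+\pi(i-1,a+\delta).
\]
Let $\Gamma$ be either the set of all points $(i,a+\delta)$ or the set of all
points $(i-1,a+\delta)$. We show that $\sum_\Gamma\pi=O(D)$. This is immediate
for $d<5$, where $|\Gamma|\le8$. So assume $d\ge5$, and hence $q\ge d/9$.

The columns of $\Gamma$ lie in $[q,d-q]$, and its heights are multiples of
$\delta$. No point of $\Gamma$ exceeds another in both coordinates. Indeed, if
$(i,a)$ and $(\tilde\imath,\tilde a)$ index two pairs with $i<\tilde\imath$,
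then $\tilde a\le t_{\tilde\imath-1}\le t_i<a+\delta$, so $\tilde a\le a$.

Take $(i,j)\in\Gamma$ with $j\le K/2$, and a uniformly random path through it.
The next step is north with probability at least $(K/2)/(K/2+d)\ge1/3$. Until
an east step occurs, each further step is east with conditional probability at
least $q/(d+K)\ge d/(27k)$. Also $\delta-1\ge k/(2d)$. So, with probability at
least $\eta=(1-e^{-1/54})/3$, the path enters column $i+1$ at a height strictly
between $j$ and $j+\delta$. In that event, $(i,j)$ is its last point in
$\Gamma$.

If $j>K/2$, the same argument applied to the reversed path shows that $(i,j)$
is the first point in $\Gamma$ with probability at least $\eta$. A path has at
most one first and one last such point. Hence
$\sum_\Gamma\pi\le2D(d,K)/\eta=O(D)$.
\end{proof}

\subsubsection{Assembling the layer}

\begin{proof}[Proof of Theorem~\ref{main}(a)]
It suffices to obtain size $O(\sigma)$ for $h\le d$, and a fixed matrix of size
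$O(\sqrt D)$. The fixed matrix then handles $h>d$.

Let $k\ge3$. We first check that $d^3k^2=O(D)$, that is,
$dk=O(\sqrt{D/d})$. If $\min(d,k)\ge5$, then $D\ge\max(d,k)^5/120$. If $k\le4$,
use $D\ge d^3/6$, and if $d\le4$, use $D\ge k^2/2$.

For $h\le d$, apply Proposition~\ref{cover} with $w=5\sqrt{D/(dh)}$, and the
first choice in Lemma~\ref{glue}. The size is
\[
O\bigl(hw+dk+D/(dw)\bigr)=O\bigl(\sqrt{hD/d}\bigr).
\]
For the fixed matrix, take $w=5\sqrt D$ and the second choice.

For $k=2$, divide $1,x_1,\dots,x_d$ into $\lceil(d+1)/b\rceil$ groups of at most
$b$ elements. Let the $F_r$ be their spans, and let $E_r=\PP_1$. All costs
equal $1$. In Lemma~\ref{glue}, the first choice with
$b=\lceil\sqrt{d/h}\,\rceil$ gives size $O(\sqrt{dh})$ for $h\le d$. The second
choice with $b=d+1$ gives size $O(d)$.

For $k=1$, take $M=\left(\begin{smallmatrix}0&L\\0&0\end{smallmatrix}\right)$,
so that $\exp M=I+M$. Here $L$ is a smallest square matrix that holds either
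the $h$ targets or the functions $1,x_1,\dots,x_d$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{main}(c)]
As in \cite{F}, the matrix of size $k+1$ with $x$ on its superdiagonal has all
the $x^j/j!$ with $j\le k$ among the entries of its exponential.

For the limit, put $m=\lceil\sqrt{k+1}\,\rceil$. For $0\le a,b<m$ and large
$R$, let $\mu_a=R\,2^{-a/m}$ and $\omega_b=2^{b/m^2}$. With $J$ the all-ones
matrix, take
\[
M(x)=\begin{pmatrix}\diag(\mu_a)&J\\0&\diag(\omega_bx)\end{pmatrix}.
\]
Entry $(a,b)$ of the upper right block of $\exp M$ is
$(e^{\mu_a}-e^{\omega_bx})/(\mu_a-\omega_bx)$. After multiplication by
$\mu_ae^{-\mu_a}$, it becomes
\[
\phi_{ab}(x)=\frac1{1-z_{ab}x/R}+O(e^{-R/2}),\qquad z_{ab}=2^{(am+b)/m^2}.
\]
The $m^2$ numbers $z_{ab}$ are distinct. For each $j<m^2$ we can therefore
choose $c_{ab}$, independent of $R$, such that $\sum c_{ab}z_{ab}^i$ equals $1$
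for $i=j$ and $0$ for all other $0\le i<m^2$. Expanding the geometric series
shows that $R^j\sum c_{ab}\phi_{ab}\to x^j$ uniformly on $[0,1]$ as
$R\to\infty$. Linear combinations give all of $\PP_k^h$.
\end{proof}

\subsection{Approximation Rates}\label{sec:rates}

\begin{proof}[Proof of Corollary~\ref{rates}]
By the multivariate Jackson theorem, there is a bounded linear map
$Q_k\colon C([0,1]^d)\to\PP_k$ with $\|f-Q_kf\|_\infty=O(k^{-s})$ on
$\mathcal B$. For $d\ge2$, apply the fixed matrix of Theorem~\ref{main}(a) with
$k$ a small multiple of $n^{2/d}$, padding with zeros. For $d=1$, use the
preceding construction with $k$ a small multiple of $n^2$. It converges
uniformly on the bounded set $Q_k\mathcal B$, so one large $R$ serves for all
$f$. For bounded $n$, the zero layer suffices. This proves (a).

For any $N$, rescaling a smooth bump gives $N$ bumps of height
$\Omega(N^{-s/d})$ with disjoint supports, all of whose combinations with
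coefficients in $[-1,1]$ lie in $\mathcal B$. Take $N=P+1$, and let the
coefficients range over the boundary of $[-1,1]^N$. By the Borsuk--Ulam
theorem, a continuous rule assigns the same weights to some $f$ and $-f$. One
of the two has error at least $\|f\|_\infty$, which proves (b).

If $M(x)$ is nilpotent, the output at each bump centre is given by a fixed
polynomial of degree at most $n$ in the weights. By Warren's theorem \cite{W},
$N\ge P$ such polynomials in $P$ variables have at most $(4enN/P)^P$ strict
sign patterns. This is less than $2^N$ when $N$ is a large constant multiple of
$P\log n$. The combination of bumps with a missing sign pattern proves (c).
\end{proof}

\subsection{Optimality of the Matrix Size}

\subsubsection{Generic polynomials}

The output of a layer depends transcendentally on its weights, but the
differential equations it satisfies depend on them algebraically. We count
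these equations instead of the outputs.

\begin{proof}[Proof of Theorem~\ref{main}(b)]
Let $\theta\in\R^P$ denote the weights. Define
\[
u_a=\tr(M^a\exp M)\quad(0\le a<n),\qquad u_n=1,\qquad
\Delta=\det\bigl(\tr M^{a+b}\bigr)_{0\le a,b<n}.
\]
Here $\Delta$ is the discriminant of the characteristic polynomial of $M$, so
it is a nonzero polynomial in $(\theta,x)$. On the set $\Delta\ne0$, let
$\mathcal U$ be the span of $u_0,\dots,u_n$ over the ring
$\R[\theta,x,1/\Delta]$.

By the Cayley--Hamilton theorem, $\exp M=\sum_{b<n}\gamma_bM^b$ at each point.
Multiplying by $M^a$ and taking traces gives a linear system for the
$\gamma_b$, with determinant $\Delta$ and right sides $u_a$. Thus all entries
of $\exp M$ lie in $\mathcal U$. For $a<n$ we have
\[
\partial_iu_a=\tr\bigl(T_i(aM^{a-1}+M^a)\exp M\bigr),
\]
so $\mathcal U$ is closed under differentiation in $x$. Consequently there are
integers $r,r'$ and polynomials $c_{m\alpha a}(\theta,x)$ of degree at most
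$r'$ in $x$ such that
\begin{equation}\label{module}
\Delta^r\,\partial^\alpha g_m=\sum_{a=0}^nc_{m\alpha a}u_a
\qquad(|\alpha|\le k,\ 1\le m\le h).
\end{equation}

Choose $t$ so large that $(n+1)D(d,t+r')<(n+2)D(d,t)$. Let $\mathcal L$ be the
finite-dimensional space of operators
$L=\sum_{|\alpha|\le k}q_\alpha\partial^\alpha$ with $q_\alpha\in\PP_t$. Let
$I_m(\theta)$ be the kernel of the linear map
\[
\mathcal L\to\PP_{t+r'}^{\,n+1},\qquad
L\mapsto\Bigl(\sum_\alpha q_\alpha\,c_{m\alpha a}(\theta,\cdot)\Bigr)_{a=0}^n .
\]
Its codimension is less than $(n+2)D(d,t)$.

Let $\Omega$ be the dense open semialgebraic set of weights for which
$\Delta(\theta,\cdot)\not\equiv0$ and each of these $h$ maps attains its
largest rank. For $\theta\in\Omega$, the space $I_m(\theta)$ annihilates $g_m$,
by \eqref{module} and continuity. The assignment
$\theta\mapsto(I_1(\theta),\dots,I_h(\theta))$ is a semialgebraic map from
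$\Omega$ to a product of Grassmannians. The closure $Z$ of its image is compact
and semialgebraic, and $\dim Z\le P$.

Now let $p\in\PP_k^h$ be a limit of layers $g^{(\nu)}$. By perturbing their
weights $\theta_\nu$, we may assume that $\theta_\nu\in\Omega$. Along a
subsequence, the associated tuples of spaces converge to some
$(I_1,\dots,I_h)\in Z$. Each $L\in I_m$ is then a limit of operators
$L_\nu\in I_m(\theta_\nu)$. For a test function $\psi$ on $(0,1)^d$, taking
formal adjoints gives
\[
\int p_m\,L^*\psi=\lim_\nu\int g^{(\nu)}_m\,L_\nu^*\psi=0 .
\]
Hence $I_m$ annihilates $p_m$.

We claim that, for any point of $Z$, each $I_m$ annihilates a subspace of
$\PP_k$ of dimension at most $n+1$. Suppose it annihilates independent
polynomials $f_1,\dots,f_{n+2}\in\PP_k$. Their coefficient vectors are
independent, so there is a set $A$ of $n+2$ multi-indices of order at most $k$
for which the matrix $(\partial^\alpha f_j)_{\alpha\in A,\,j}$ is invertible at
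$x=0$. No nonzero operator $\sum_{\alpha\in A}q_\alpha\partial^\alpha$ in
$\mathcal L$ can then annihilate all the $f_j$. These operators form a space of
dimension $(n+2)D(d,t)$ that meets $I_m$ trivially. This contradicts the bound
on the codimension and proves the claim.

The pairs $(I,p)\in Z\times\PP_k^h$ in which each $I_m$ annihilates $p_m$
therefore form a semialgebraic set of dimension at most
\[
P+h(n+1)=(d+h+1)n^2+h(n+2)\le6\max(d,h)\,n^2 .
\]
For $n<\sigma/\sqrt6$, this is less than $hD=\dim\PP_k^h$. The projection of
this set to $\PP_k^h$ contains all the limits, and its Zariski closure is a
proper subset.
\end{proof}

\subsubsection{Individual polynomials}

The following lemma supplies the lower bound in Theorem~\ref{main}(c) and so
completes the proof of that theorem.

\begin{lemma}\label{degree}
A polynomial computed by an M-layer of size $n$ has degree at most $n-1$.
\end{lemma}

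\begin{proof}
Restricting to a generic line, we may assume $d=1$. Let $\mathbb K$ be the
algebraically closed field of convergent complex Puiseux series in $1/x$,
regarded as germs at $x=+\infty$. The eigenvalues of $M(x)$ lie in
$\mathbb K$. The polynomial $p-V$ is the sum, over the eigenvalues $\lambda$,
of the residues of
\[
\Phi(z)=e^z\tr\bigl(S(zI-M(x))^{-1}\bigr).
\]
The residue at $\lambda$ lies in $\mathbb Ke^\lambda=\mathbb Ke^\phi$, where
$\phi$ is the finite sum of the terms of $\lambda$ that have a positive power
of $x$.

The germs $e^\phi$ for distinct such sums, including $\phi=0$, are linearly
independent over $\mathbb K$. To see this, divide a shortest relation by one of
its terms and differentiate. The resulting shorter relation must be trivial,
which gives $a'/a=\psi'-\phi'$ for some nonzero $a\in\mathbb K$ and some
$\phi\ne\psi$. This is impossible, because $xa'/a$ is bounded and
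$x(\psi'-\phi')$ is not.

Since $p-V\in\mathbb K$, it equals the sum of the residues with $\phi=0$, which
are those at the bounded eigenvalues. Choose a fixed circle that, for all large
$x$, encloses exactly these and has distance at least $1$ from every
eigenvalue. On this circle $|\det(zI-M(x))|\ge1$, so $\Phi(z)=O(x^{n-1})$ by
Cramer's rule. Integrating gives $p(x)=O(x^{n-1})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{abp}]
Take a program with $a$ vertices, add a loop labelled $1$ at its sink, and let
$A(x)$ be its adjacency matrix. Then $p$ is an entry of $A^{a-1}$. The matrix
of size $a^2$ with $a-1$ copies of $A$ on its block superdiagonal has
$A^{a-1}/(a-1)!$ as a block of its exponential. This proves the first bound.

Conversely, let $p=V+\tr(S\exp(B+T(x)))$, with matrices of size $n$ and $T$
linear. Put $G(z)=(zI-B)^{-1}$. Expanding the resolvent at $x=0$ and using
Lemma~\ref{degree}, we obtain
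\[
p=V+\frac1{2\pi i}\oint e^z\sum_{j<n}
\tr\bigl(SG(z)(T(x)G(z))^j\bigr)\,dz,
\]
where the contour surrounds the spectrum of $B$. As a function of $z$, the sum
has the form $u(z)/\det(zI-B)^n$ with $u$ real and $\deg u<n^2$. The integral,
with its factor $1/(2\pi i)$, is a real linear functional on this space. By
interpolation, it is a real combination of evaluations at $n^2$ distinct real
points $z_\nu$ outside the spectrum. With $G_\nu=G(z_\nu)$, this gives
\[
p=V+\sum_{\nu=1}^{n^2}\sum_{b=1}^n\sum_{j<n}
\bigl(c_\nu SG_\nu(T(x)G_\nu)^j\bigr)_{bb}.
\]
For each $(\nu,b)$, use $n$ levels of $n$ vertices, with consecutive levels
joined according to $T(x)G_\nu$. Join the source to the first level by row $b$
of $c_\nu SG_\nu$, and join vertex $b$ of each level to the sink with label
$1$. Adding an edge labelled $V$ from source to sink gives a program for $p$
with $n^5+2$ vertices.
\end{proof}

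\end{document}
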